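\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dm}{d_{\min}}
\newcommand{\dM}{d_{\max}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Necessary and Sufficient Step-Size Safeguards for Unified Exact First-Order Distributed Methods on Weight-Balanced Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the unified DIGing and unified Extra methods on time-varying weight-balanced digraphs, when every node may pick any step size in $[\dm,\dM]$ at every iteration. Malaspina, Jakoveti\'c and Kreji\'c proved R-linear convergence for some network-dependent safeguards $\dm<\dM$ that are very close to each other. We first show, under their assumptions, that the ratio $\dM/\dm$ can be arbitrary, as their simulations suggested. Our main result then identifies all the safeguards that work on every network. Let the local costs be $\mu$-strongly convex and $L$-smooth, let the self-weights be at least $1-\theta$, and let the unification parameter satisfy $0<b\le\min\{\mu,L/4\}$. Unified DIGing converges R-linearly for all such costs, all jointly connected networks of any size and all step-size sequences in $[\dm,\dM]$ if and only if
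\[
\dm\ge\frac{2\theta(L-b)^2}{bL(L-\theta b)}\qquad\text{and}\qquad \dM\le\frac2L-\frac{2\theta}{b}.
\]
When both inequalities are strict, we give an explicit convergence factor.
\end{abstract}

\section{Introduction}
Suppose that $n$ agents, connected by a network that changes over time, cooperate to solve
\begin{equation}\label{problem}
\min_{y\in\R^N}f(y),\qquad f(y)=\sum_{i=1}^nf_i(y),
\end{equation}
where only agent $i$ has access to $f_i$. Extra \cite{extra} and DIGing \cite{diging,harnessing} reach the exact solution of \eqref{problem} with step sizes that do not vanish. Jakoveti\'c \cite{dusan} placed both in one family, indexed by a parameter $b$. Its two branches are known as unified DIGing and unified Extra.

For a common constant step size, DIGing is analyzed on jointly connected networks in \cite{diging}, and rate certificates based on semidefinite programming are given in \cite{lessard,vanscoy}. Recently, \cite{alghunaim} obtained for gradient tracking an admissible step of order $1/(L\sqrt\kappa\,\tau^2)$, where $\kappa$ is the condition number and $\tau$ the mixing time, and \cite{tian} computed worst-case rates under a spectral bound on the network. Steps that differ across nodes but are constant in time are treated in \cite{diging2,lu} under a bound on their heterogeneity, and in \cite{frost}, on static networks, without one. Steps that vary across both nodes and iterations arise from adaptive rules \cite{dsg,adgt,wang}. For example, \cite{adgt} allows a ratio $\kappa$ between the steps on a static undirected network, with a largest step of order $1/(L\kappa^2\tau^2)$.

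Our starting point is the work of Malaspina, Jakoveti\'c and Kreji\'c \cite{mjk}, who let the network and the local step sizes vary simultaneously. Their main result \cite[Theorem 2]{mjk} is that there exist $\dm<\dM$ for which the unified methods converge R-linearly whenever all steps lie in $[\dm,\dM]$. These safeguards are implicit and depend on the network. The proof also requires $\dM/\dm<1+1/\kappa$, with $\kappa$ the condition number of $f$, which leaves an adaptive rule almost no freedom. Their simulations suggested that no bound on $\dM-\dm$ is needed, and that $\dM$ can be of order $1/L$.

Step sizes that do not depend on the network are known for NIDS on static undirected graphs \cite{nids}. On switching balanced digraphs, the closest results we know are those of Li, Chesi and Hong \cite{ifp}. They use passivity to prove asymptotic convergence of a continuous-time proportional-integral method when the coupling gain is small relative to the node degrees. A discrete-time version is given in \cite{ifp2}. These are sufficient conditions for a different method, and they do not address uncoordinated time-varying steps.

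The contributions of this paper are the following.
\begin{itemize}
\item Under the assumptions of \cite{mjk}, the single condition $\dM\le1/(13\tau^2(L+b))$ gives R-linear convergence for every $\dm>0$, with an explicit factor (Theorem \ref{small}). This contains \cite[Theorem 2]{mjk} and removes its restriction on $\dM-\dm$.
\item For unified DIGing with strongly convex local costs and $0<b\le\min\{\mu,L/4\}$, we determine exactly which safeguards give R-linear convergence on all networks with self-weights at least $1-\theta$ (Theorems \ref{main} and \ref{iff}). They are the subintervals of an explicit closed interval $[d_-,d_+]$. This interval involves neither $n$ nor $\tau$, and it tends to the full range $(0,2/L)$ of the centralized gradient method as $\theta\to0$. This is our main result.
\item Unified Extra converges on the same interval, shrunk at each end by a factor $1+O(\theta)$ (Theorem \ref{extra}). For unified DIGing with safeguards strictly inside the interval, convergence persists when the intercommunication intervals are unbounded (Theorem \ref{unbounded}).
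\end{itemize}

Several ingredients of the analysis are borrowed. Theorem \ref{small} uses a sum-of-squares version of the weighted norms of \cite{diging,mjk}. The main result uses the sum of a primal gap and a dual gap as Lyapunov function, as Hong and Luo \cite{hongluo} do for ADMM. The dual gap alone plays this role for resource allocation on changing graphs \cite{lakshmanan}. The idea of summing node-wise dissipation inequalities over a balanced digraph is that of \cite{ifp}, and we combine smooth convex inequalities in the manner of \cite{taylor}. The new technical step is Lemma \ref{descent}, a dissipation inequality that is lossless at both ends of the step-size interval, even for non-quadratic costs.

Section 2 states the assumptions and the methods. Section 3 proves the linear convergence theorems. Section 4 shows that neither endpoint can be improved and treats unbounded intercommunication intervals. Section 5 concludes.

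\section{The Model and the Methods}
\noindent{\bf Assumption A1.} Each $f_i$ is twice continuously differentiable and satisfies $\mu_iI\preceq\nabla^2f_i(y)\preceq LI$ for all $y$, where $\mu_i\ge0$ and $\bar\mu=\frac1n\sum_i\mu_i>0$.
\medskip

For $x=(x_1,\dots,x_n)\in\R^{nN}$ let $F(x)=\sum_if_i(x_i)$ and $\bar x=\frac1n\sum_ix_i$. We write $y^*$ for the solution of \eqref{problem} and $x^*=(y^*,\dots,y^*)$. Let $e$ be the all-ones vector in $\R^n$ and $J=I-\frac1nee^T$. An $n\times n$ matrix is identified with its Kronecker product with $I_N$. Vector norms are Euclidean and matrix norms are spectral.

At iteration $k$ the agents use a nonnegative doubly stochastic matrix $W^k$. An off-diagonal entry $w^k_{ij}$ is positive only if $i$ receives from $j$ at that iteration. Note that $\|W^k\|\le1$ and $JW^k=W^kJ$.
\medskip

\noindent{\bf Assumption A2.} There are an integer $m\ge1$ and $\nu\in(0,1)$ such that
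\[
\|W^{k+m-1}\cdots W^{k}-\tfrac1nee^T\|\le\nu\qquad\text{for all }k\ge0 .
\]
We set $\tau=m/(1-\nu)$.

\begin{rmk}
These are the assumptions of \cite{mjk}, where the bound in A2 is used for all $k$, as in \cite{diging}. Our $L$ bounds each local smoothness constant, whereas in \cite{mjk} it denotes their sum. Assumption A2 holds if the diagonal and the nonzero weights are bounded away from zero and the union of any $m$ consecutive graphs is strongly connected \cite[Remark 2.1]{mjk}.
\end{rmk}

The methods start from any $x^0$ and from $u^0=0$, and iterate
\begin{equation}\label{it}
\begin{cases}
x^{k+1}=W^kx^k-D^kz^k,\\
u^{k+1}=u^k+(W^k-I)(z^k-B^kx^k),
\end{cases}
\qquad z^k=u^k+\nabla F(x^k),
\end{equation}
where $D^k=\operatorname{diag}(d^k_1,\dots,d^k_n)$ and $0<\dm\le d_i^k\le\dM$. The choice $B^k=bI$ is unified DIGing, $B^k=bW^k$ is unified Extra, and $b=0$ gives DIGing. By double stochasticity, $\sum_iu_i^k=0$ for all $k$. We assume nothing about how the steps are selected. In particular, they may depend on the iterates, as in the safeguarded spectral rule of \cite{dsg}.

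The network-independent results use one more assumption.
\medskip

\noindent{\bf Assumption A3.} There are $\mu>0$ and $\theta\in(0,1)$ such that $\mu_i\ge\mu$ and $w^k_{ii}\ge1-\theta$ for all $i$ and $k$. Moreover, $0<b\le\min\{\mu,L/4\}$.
\medskip

The condition on the weights says that $W^k=(1-\theta)I+\theta P^k$ with $P^k$ doubly stochastic. The agents can enforce it by damping their weights, without knowing the topology. Under A3 we define
\begin{equation}\label{consts}
r=\frac bL,\quad \rho=1-r,\quad \delta=\frac{2\theta}b,\qquad
d_-=\frac{\delta\rho^2}{1-r\theta},\quad d_+=\frac2L-\delta .
\end{equation}
The numbers $d_-$ and $d_+$ are the two bounds in the abstract.

\section{Convergence Analysis}
Throughout, $K$ denotes a constant that may change from line to line and does not depend on the iteration index.

We begin with A1 and A2 alone. For a sequence $a=\{a^k\}$ and $\lambda\in(0,1)$, let
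\[
\|a\|_{\lambda,T}=\Big(\sum_{k=0}^T\lambda^{-2k}\|a^k\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{filter}
Let A2 hold and $1-\lambda\le1/(2\tau)$. If $a^{k+1}=W^ka^k+c^k$ for all $k$, then $\|Ja\|_{\lambda,T}\le2\tau(\|Ja^0\|+\|c\|_{\lambda,T})$ for all $T$.
\end{lemma}
\begin{proof}
By A2,
\[
\|Ja^k\|\le\nu^{\lfloor k/m\rfloor}\|Ja^0\|+\sum_{t<k}\nu^{\lfloor(k-1-t)/m\rfloor}\|c^t\| .
\]
Since $\lambda^m\ge1-m(1-\lambda)\ge(1+\nu)/2$, we have $\sum_{j\ge0}\lambda^{-j-1}\nu^{\lfloor j/m\rfloor}\le m/(\lambda^m-\nu)\le2\tau$. Multiply the displayed bound by $\lambda^{-k}$ and apply Young's convolution inequality.
\end{proof}

\begin{thm}\label{small}
Let A1 and A2 hold, and let $B^k=bI$ or $B^k=bW^k$ with $b\ge0$. If
\[
0<\dm\le\dM\le\frac1{13\,\tau^2(L+b)},
\]
then $\|x^k-x^*\|^2\le K(1-\bar\mu\dm)^k$.
\end{thm}
\begin{proof}
Let $\lambda^2=1-\bar\mu\dm$. Then $1-\lambda\le L\dM\le1/(2\tau)$, so Lemma \ref{filter} applies. Put $Z=\|Dz\|_{\lambda,T}$. The constants $K$ below do not depend on $T$. The update of $x^k$ gives
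\begin{equation}\label{Jx}
\|Jx\|_{\lambda,T}\le2\tau Z+K .
\end{equation}
Next, $z^{k+1}=W^kz^k+c^k$ with
\[
c^k=\nabla F(x^{k+1})-\nabla F(x^k)+(I-W^k)B^kx^k ,
\]
and $\|c^k\|\le L\|D^kz^k\|+2(L+b)\|Jx^k\|$. Hence $\|Jz\|_{\lambda,T}\le(2\tau L+8\tau^2(L+b))Z+K$.

Let $\gamma^k$ be the vector whose $n$ blocks all equal $\frac1n\nabla f(\bar x^k)$. Since $\bar z^k=\frac1n\sum_i\nabla f_i(x_i^k)$, we have $\|z^k-\gamma^k\|\le\|Jz^k\|+L\|Jx^k\|$. Therefore
\begin{equation}\label{track}
\dM\|z-\gamma\|_{\lambda,T}\le12\tau^2(L+b)\dM Z+K\le\tfrac{12}{13}Z+K .
\end{equation}

Let $\phi_k=f(\bar x^k)-f(y^*)$. The gradient of $f$ is $nL$-Lipschitz and $\bar x^{k+1}-\bar x^k=-\frac1n\sum_id_i^kz_i^k$, so
\[
\phi_{k+1}\le\phi_k-\ip{\gamma^k}{D^kz^k}+\tfrac L2\|D^kz^k\|^2 .
\]
Dropping the index $k$, we write
\[
2\ip\gamma{Dz}=\ip\gamma{D\gamma}+\ip z{Dz}-\ip{z-\gamma}{D(z-\gamma)} .
\]
Here $\ip z{Dz}\ge\|Dz\|^2/\dM$. Since $f$ is $n\bar\mu$-strongly convex, $\ip\gamma{D\gamma}\ge2\bar\mu\dm\phi_k$. With $L\dM\le1/13$ we obtain
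\[
\phi_{k+1}\le\lambda^2\phi_k-\frac1{2\dM}\Big(\tfrac{12}{13}\|D^kz^k\|^2-\dM^2\|z^k-\gamma^k\|^2\Big).
\]
Multiplying by $\lambda^{-2k}$, summing over $k\le T$ and using \eqref{track} gives
\[
0\le\lambda^{-2T}\phi_{T+1}\le\lambda^2\phi_0-\frac1{2\dM}\Big(\tfrac{12}{13}Z^2-\big(\tfrac{12}{13}Z+K\big)^2\Big).
\]
The right-hand side is a quadratic in $Z$ with negative leading coefficient. Thus $Z$ and $\lambda^{-2T}\phi_{T+1}$ are bounded uniformly in $T$. The claim follows from \eqref{Jx} and $\|x^k-x^*\|^2\le\|Jx^k\|^2+2\phi_k/\bar\mu$.
\end{proof}

The steps allowed by Theorem \ref{small} shrink as the network mixes more slowly. We now remove this dependence. For the rest of the section A1 and A3 are in force.

Let $f_i^*$ and $F^*$ be the convex conjugates of $f_i$ and $F$. Then $\nabla f_i^*=(\nabla f_i)^{-1}$ and $L^{-1}I\preceq\nabla^2f_i^*\preceq\mu^{-1}I$. Our Lyapunov function is
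\[
V(x,u)=f(y^*)+F(x)+\ip ux+2F^*(-u),\qquad V_k=V(x^k,u^k).
\]
When we consider a single iteration, we omit the index $k$ and mark the next iterate by $+$. We use the notation
\begin{gather*}
\Lambda=I-W=\theta(I-P),\qquad \E(a)=\ip a{\Lambda a}=\tfrac12\sum_{i,j}w_{ij}\|a_i-a_j\|^2,\\
p=\nabla F^*(-u),\qquad v=x-z/b,\qquad g=\Lambda v,\qquad q=\Lambda z/b,\\
Q=b\,\E(v)+\ip z{Dz},\qquad \eta=\sqrt{\theta Q/b}.
\end{gather*}
Thus $p_i$ minimizes $f_i+\ip{u_i}\cdot$. It appears only in the analysis. Iteration \eqref{it} becomes
\begin{equation}\label{it2}
x^+=x-(g+q+Dz),\qquad
u^+=\begin{cases}u+bg&\text{if }B=bI,\\ u+bg-b\Lambda^2x&\text{if }B=bW.\end{cases}
\end{equation}

\begin{lemma}\label{basic}
The following hold at every iteration.
\begin{enumerate}
\item[(a)] $\frac\mu2(\|p-x^*\|^2+\|x-p\|^2)\le V(x,u)\le\frac L2\|Jp\|^2+\frac1{2\mu}\|z\|^2$. In particular, $\|x-x^*\|^2\le4V(x,u)/\mu$.
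\item[(b)] $\|z\|\le L\|x-p\|$, $\ \|v-p\|\le\|z\|/b$, and $\|x+v-2p\|\le\|z\|/b$.
\item[(c)] $\|\Lambda\|\le2\theta$. For all $a$, $\ 2\theta\E(a)-\|\Lambda a\|^2=\theta^2(\|a\|^2-\|Pa\|^2)\ge0$ and $\|\Lambda^Ta\|^2\le2\theta\E(a)$.
\item[(d)] If $d_-\le\dm\le\dM\le d_+$, then $\theta<1/4$ and
\[
\theta\|z\|/b\le\eta,\qquad \|g\|,\ \|\Lambda^Tv\|\le\tfrac32\eta,\qquad \|\Lambda x\|,\ \|\Lambda p\|\le\tfrac72\eta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\ell_i=f_i+\ip{u_i}\cdot$. Then $\sum_i\ell_i=f$, $\ \nabla\ell_i(x_i)=z_i$, and $\min\ell_i=\ell_i(p_i)=-f_i^*(-u_i)$. Hence
\[
V(x,u)=\sum_i\big(\ell_i(y^*)-\ell_i(p_i)\big)+\sum_i\big(\ell_i(x_i)-\ell_i(p_i)\big).
\]
Strong convexity gives the lower bound, and shows that the second sum is at most $\|z\|^2/(2\mu)$. The first sum does not decrease if $y^*$ is replaced by $\bar p$, so it is at most $\frac L2\|Jp\|^2$.

(b) We have $z=\nabla F(x)-\nabla F(p)=H(x-p)$ for a symmetric $H$ with $bI\preceq H\preceq LI$. Then $v-p=(H^{-1}-b^{-1}I)z$ and $x+v-2p=(2H^{-1}-b^{-1}I)z$.

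(c) Expand $\Lambda=\theta(I-P)$ and use $\|P\|\le1$. The same argument applies to $P^T$.

(d) The inequality $d_+>0$ gives $\theta<r\le1/4$. Since $\dm\ge\delta\rho^2\ge\theta/b$, we have $\theta\|z\|^2/b\le Q$, which is the first bound. By (c), $\|g\|^2$ and $\|\Lambda^Tv\|^2$ are at most $2\eta^2$. Finally, $x$ and $p$ are within $\|z\|/b$ of $v$, and $\|\Lambda\|\le2\theta$.
\end{proof}

The next lemma is the core of the paper. The endpoints $d_-$ and $d_+$ are the step sizes at which two of its coefficients change sign.

\begin{lemma}\label{descent}
Let $d_-\le\dm\le\dM\le d_+$. Let $(x^+,u^+)$ be obtained from $(x,u)$ by one step of \eqref{it} with $B=bI$, and put $h=(z-z^+)/2$. There are vectors $\omega_i\in\R^N$ such that $V(x,u)-V(x^+,u^+)\ge S$, where
\begin{align*}
S&=\Big(b\,\E(v)-\frac{\|g\|^2}\delta\Big)+\frac\theta{2b}\big(\|z\|^2-\|Pz\|^2\big)+\sum_{i=1}^n\sigma_i,\\
\sigma_i&=\rho^2\Big(\frac1{d_-}-\frac1{d_i}\Big)\|g_i\|^2+(d_+-d_i)\|h_i\|^2+\frac1\delta\|q_i-\delta h_i\|^2\\
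&\quad+d_i\Big\|z_i+\frac{\rho g_i}{d_i}-h_i-\omega_i\Big\|^2+\frac{d_i}2\Big(1-\frac{Ld_i}2\Big)\|\omega_i\|^2 .
\end{align*}
All the terms of $S$ and of $\sigma_i$ are nonnegative. Moreover, $S\ge\varepsilon Q/7$, where
\begin{equation}\label{eps}
\varepsilon=\min\Big\{1-\frac{d_-}{\dm},\ 1-\frac{\dM}{d_+}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a node $i$. Until we sum over the nodes, the vectors $x,u,z,v,g,q,h$ stand for their $i$th blocks, and $d=d_i$. Let $\Delta$ be the increment of $f_i(x)+\ip ux+2f_i^*(-u)$. Put
\[
\pi=\nabla f_i(x)=z-u,\qquad s=x^+-x=-(g+q+dz),\qquad a=dz+\rho g,
\]
and define
\[
\psi(t)=f_i^*(\pi+t)-f_i^*(\pi)-\ip xt-\frac{\|t\|^2}{2L}.
\]
The function $\psi$ is convex and has its minimum $\psi(0)=0$ at the origin. Its gradient is Lipschitz with constant $1/\mu-1/L\le\rho/b$. The standard inequalities for smooth convex functions \cite[Theorem 2.1.5]{nesterov} therefore give
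\begin{equation}\label{smooth}
\psi(t)\ge\frac b{2\rho}\|\nabla\psi(t)\|^2,\qquad \ip{\nabla\psi(t)}t\ge\frac b\rho\|\nabla\psi(t)\|^2 .
\end{equation}
We use the two points
\[
t_0=-u^+-\pi=-z-bg,\qquad t_1=\nabla f_i(x^+)-\pi=-2h-bg,
\]
and we set $w=-b\nabla\psi(t_0)$.

\emph{Step 1: the increment.} Fenchel's equality at $x$ and at $x^+$ yields
\[
f_i(x^+)-f_i(x)=\ip{\nabla f_i(x^+)}s-\frac{\|t_1\|^2}{2L}-\psi(t_1).
\]
Also $\ip{u^+}{x^+}-\ip ux=\ip{u^+}s+b\ip gx$. By convexity, $\psi(t_0)-\psi(-z)\le\ip wg$, and so
\[
2f_i^*(-u^+)-2f_i^*(-u)\le-2b\ip gx+2r\ip gz+rb\|g\|^2+2\ip wg .
\]
We add these three relations and substitute $\nabla f_i(x^+)+u^+=z-2h$ and $bx=bv+z$. This gives
\begin{equation}\label{step1}
\begin{aligned}
\Delta\le{}&-b\ip gv-\ip zq-2\rho\ip gz-d\|z\|^2+\frac{rb}2\|g\|^2\\
&+2\ip h{a+q}-\frac2L\|h\|^2+\big[\,2\ip wg-\psi(t_1)\,\big].
\end{aligned}
\end{equation}

\emph{Step 2: the term in brackets.} The second inequality in \eqref{smooth} at $t_0$ reads $\ip w{z+bg}\ge\|w\|^2/\rho$. The first, combined with $\psi(t_1)\ge\psi(t_0)+\ip{\nabla\psi(t_0)}{t_1-t_0}$, gives $b\psi(t_1)+\ip w{z-2h}\ge\|w\|^2/(2\rho)$. Their sum is
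\begin{equation}\label{interp}
b\psi(t_1)+\ip w{2z+bg-2h}\ge\frac3{2\rho}\|w\|^2 .
\end{equation}
Since $d<2/L$ and $r\le1/4$, we have $bd<2r\le2\rho/3$. Hence $c=2/(2\rho-bd)$ is positive and satisfies $cdb\le1$ and $2+cdb=2c\rho$. Let $\omega=cw$. As $\psi(t_1)\ge0$, we have $-\psi(t_1)\le-cdb\,\psi(t_1)$. Multiplying \eqref{interp} by $cd$ then gives
\begin{equation}\label{step2}
2\ip wg-\psi(t_1)\le2\ip\omega{a-dh}-\frac{3d}{2\rho c}\|\omega\|^2 ,
\end{equation}
where
\[
\frac3{2\rho c}=\frac32-\frac{3bd}{4\rho}\ge\frac32-\frac{Ld}4 .
\]

\emph{Step 3: completing the squares.} We insert \eqref{step2} in \eqref{step1} and use the identities
\begin{align*}
-2\rho\ip gz-d\|z\|^2&=\frac{\rho^2\|g\|^2-\|a\|^2}d,\\
-\frac{\|a\|^2}d+2\ip a{h+\omega}-2d\ip\omega h&=-d\Big\|\frac ad-h-\omega\Big\|^2+d\|h\|^2+d\|\omega\|^2,\\
2\ip hq&=\frac{\|q\|^2}\delta+\delta\|h\|^2-\frac{\|q-\delta h\|^2}\delta .
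\end{align*}
By \eqref{consts}, $rb/2=1/\delta-\rho^2/d_-$ and $2/L-\delta=d_+$. We arrive at
\[
\Delta\le-\Big(b\ip gv-\frac{\|g\|^2}\delta\Big)-\Big(\ip zq-\frac{\|q\|^2}\delta\Big)-\sigma_i .
\]
Now sum over the nodes. By Lemma \ref{basic}(c), the two expressions in parentheses add up to the first two terms of $S$, and these are nonnegative.

\emph{Step 4: comparison with $Q$.} The coefficients of $\|g_i\|^2$, $\|h_i\|^2$ and $\|\omega_i\|^2$ in $\sigma_i$ are at least $\varepsilon\rho^2/d_-$, $\varepsilon d_i$ and $\varepsilon d_i/2$, respectively. Since $\rho^2/d_-\ge1/(2\delta)$, we get $\varepsilon b\,\E(v)\le2S$. Next write
\[
z_i=\Big(z_i+\frac{\rho g_i}{d_i}-h_i-\omega_i\Big)-\frac{\rho g_i}{d_i}+h_i+\omega_i .
\]
The Cauchy--Schwarz inequality with weights $1,1,1,2$ gives $\varepsilon d_i\|z_i\|^2\le5\sigma_i$. Hence $\varepsilon Q\le7S$.
\end{proof}

Lemmas \ref{basic} and \ref{descent} make no use of connectivity. It enters through the following estimate.

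\begin{lemma}\label{window}
Let A2 hold, let $d_-\le\dm\le\dM\le d_+$, and let $B^k=bI$ or $B^k=bW^k$. Then for every $k$,
\[
V_k\le\Gamma\sum_{t=k}^{k+m-1}Q_t,\qquad \Gamma=\frac{31\,L(1+m\theta)}{b(1-\nu^2)}+\frac1{2\mu\dm}.
\]
\end{lemma}
\begin{proof}
Write $p^{t+1}=W^tp^t+c^t$. By \eqref{it2} and $b\le\mu$,
\[
\|p^+-p\|\le\|u^+-u\|/\mu\le\|g\|+2\theta\|\Lambda x\| .
\]
Since $c^t=p^{t+1}-p^t+\Lambda^tp^t$, Lemma \ref{basic}(d) gives $\|c^t\|\le7\eta_t$.

Consider the seminorms $|a|_t=(\|a\|^2-\|W^ta\|^2)^{1/2}$. They satisfy $|a|_t^2\le2\E_t(a)\le4\theta\|a\|^2$. By Lemma \ref{basic}(b) and (d),
\[
|p^t|_t\le\sqrt{2\E_t(v^t)}+2\sqrt\theta\,\|z^t\|/b\le\tfrac72\sqrt{Q_t/b}.
\]
Let $\Phi(t,j)=W^{t-1}\cdots W^j$, with $\Phi(j,j)=I$. For $k\le j\le k+m$ and any $a$, telescoping gives
\[
\sum_{t=j}^{k+m-1}|\Phi(t,j)a|_t^2=\|a\|^2-\|\Phi(k+m,j)a\|^2 .
\]
This is at most $\|a\|^2$. For $j=k$ it is at least $(1-\nu^2)\|Ja\|^2$, by A2.

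We apply Minkowski's inequality to $\Phi(t,k)p^k=p^t-\sum_{j=k}^{t-1}\Phi(t,j+1)c^j$. With all sums taken over $k\le t<k+m$,
\[
\sqrt{1-\nu^2}\,\|Jp^k\|\le\Big(\sum_t|p^t|_t^2\Big)^{1/2}+\sum_t\|c^t\|\le\Big(\frac72+7\sqrt{m\theta}\Big)\Big(\frac1b\sum_tQ_t\Big)^{1/2}.
\]
Finally, $(\frac72+7\sqrt{m\theta})^2\le62(1+m\theta)$ and $\|z^k\|^2\le Q_k/\dm$. The claim follows from Lemma \ref{basic}(a).
\end{proof}

\begin{thm}\label{main}
Let A1--A3 hold and $B^k=bI$. If $d_-\le\dm\le\dM\le d_+$, then $\{x^k\}$ converges R-linearly to $x^*$. If the number $\varepsilon$ in \eqref{eps} is positive, then
\[
\|x^k-x^*\|^2\le\frac{4V_0}\mu\Big(1-\frac\varepsilon{7\Gamma}\Big)^{\lfloor k/m\rfloor}.
\]
\end{thm}
\begin{proof}
If $\varepsilon>0$, Lemmas \ref{descent} and \ref{window} give $V_k\le(7\Gamma/\varepsilon)(V_k-V_{k+m})$. The bound then follows from Lemma \ref{basic}(a).

Suppose now that $\varepsilon=0$. We still have $0\le S_k\le V_k-V_{k+1}\le V_k$. By Lemma \ref{basic}, the norms $\|z\|$, $\|z^+\|$ and $\|v-x^*\|$ are at most $K\sqrt{V_k}$. Write $a\approx a'$ if $\|a-a'\|\le K\sqrt{S_k}$. Since $0<d_-\le d_i\le d_+<2/L$, the terms of $\sigma_i$ show that
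\begin{gather*}
\omega_i\approx0,\qquad q_i\approx\delta h_i,\qquad \rho g_i\approx d_i(h_i-z_i),\\
g_i/d_i\approx g_i/d_-,\qquad d_ih_i\approx d_+h_i .
\end{gather*}
We draw three consequences. First, $q=\frac\delta2(z-Pz)$, so $2h\approx z-Pz$ and $z^+\approx Pz$. Second, $\rho g/d_-\approx h-z$. Third,
\[
x^+-x=-(g+q+Dz)\approx-rg-\frac2Lh .
\]
We also have $v^+=v+(x^+-x)+2h/b$, $\ v=Pv+g/\theta$, and $1/\theta-r=2\rho^2/(bd_-)$. Therefore
\[
v^+\approx Pv+\frac{2\rho}b\Big(\frac{\rho g}{d_-}+h\Big)\approx Pv-\frac{2\rho}b\,z^+ .
\]

Let $C_k=\ip{v^k-x^*}{z^k}$, so that $|C_k|\le KV_k$. The second term of $S$ gives
\[
\|(I-P^TP)z\|^2\le\|z\|^2-\|Pz\|^2\le KS_k,
\]
that is, $P^TPz\approx z$. Since $Px^*=x^*$, the relations for $v^+$ and $z^+$ imply
\begin{equation}\label{cross}
C_{k+1}\le C_k-\frac{2\rho}b\|z^k\|^2+K\sqrt{S_kV_k}.
\end{equation}
The first two consequences also give $\|g\|\le K(\|z\|+\sqrt{S_k})$. As $b\,\E(v)\le S_k+\|g\|^2/\delta$, it follows that $Q_k\le K(\|z^k\|^2+S_k)$.

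Let $M$ be a positive integer. We sum \eqref{cross} over $Mm$ iterations, and use the Cauchy--Schwarz inequality and $\sum_{t\ge k}S_t\le V_k$. This yields
\[
\sum_{t=k}^{k+Mm-1}Q_t\le K\sqrt M\,V_k,
\]
with $K$ independent of $k$ and $M$. By Lemma \ref{window} and the monotonicity of $V_t$, the left-hand side is at least $MV_{k+Mm}/\Gamma$. For a fixed large $M$ we get $V_{k+Mm}\le V_k/2$ for all $k$, which proves R-linear convergence.
\end{proof}

Unified Extra can be treated as a perturbation of unified DIGing.

\begin{thm}\label{extra}
Let A1--A3 hold, let $B^k=bW^k$, and let $d_-\le\dm\le\dM\le d_+$. If $\varepsilon'=\varepsilon/7-32\theta>0$, then
\[
\|x^k-x^*\|^2\le\frac{4V_0}\mu\Big(1-\frac{\varepsilon'}\Gamma\Big)^{\lfloor k/m\rfloor}.
\]
\end{thm}
\begin{proof}
Let $\hat u=u+bg$ and $\hat p=\nabla F^*(-\hat u)$, so that $\|\hat p-p\|\le\|g\|$. Lemma \ref{descent} gives $V(x^+,\hat u)\le V(x,u)-\varepsilon Q/7$. The gradient of $V(x^+,\cdot)$ is $(2/\mu)$-Lipschitz and equals $x^+-2\hat p$ at $\hat u$. Since $u^+=\hat u-b\Lambda^2x$,
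\[
V(x^+,u^+)-V(x^+,\hat u)\le b\,\|\Lambda^T(x^+-2\hat p)\|\,\|\Lambda x\|+b\,\|\Lambda^2x\|^2 .
\]
Now
\[
x^+-2\hat p=-v+(x+v-2p)-Dz-\Lambda x-2(\hat p-p),
\]
and $\|Dz\|\le\|z\|/(2b)$. By Lemma \ref{basic},
\[
\|\Lambda^T(x^+-2\hat p)\|\le\tfrac32\eta+2\theta\Big(\frac{3\|z\|}{2b}+\tfrac72\eta+3\eta\Big)\le8\eta,\qquad \|\Lambda^2x\|\le2\eta .
\]
The perturbation is thus at most $32b\eta^2=32\theta Q$, and $V_k-V_{k+1}\ge\varepsilon'Q_k$. Lemmas \ref{window} and \ref{basic}(a) complete the proof.
\end{proof}

Since $d_-\le\delta$, Theorem \ref{main} covers \emph{any} prescribed safeguards $0<\dm\le\dM<2/L$, on all networks at once, as soon as
\[
\theta\le\frac b2\min\Big\{\dm,\ \frac2L-\dM\Big\}.
\]
Theorem \ref{extra} covers them too, for a sufficiently small $\theta$ that again does not depend on the network.

The damping has a price. Let $\kappa=L/\mu\ge4$, $b=\mu$ and $\theta=1/(8\kappa)$, and let the steps range over $[\frac1{2L},\frac3{2L}]$. Then $\varepsilon\ge1/7$. If $\|P^k-\frac1nee^T\|\le1-\gamma$ for all $k$, we may take $m=1$ and $1-\nu=\theta\gamma$. Unified DIGing then halves $V_k$ every $O(\kappa^2/\gamma)$ iterations, without knowledge of $\gamma$. Theorem \ref{small}, with the undamped weights and steps tuned to $\gamma$, has time constant $O(\kappa/\gamma^2)$. The first bound is the better one on poorly connected networks, where $\gamma\ll1/\kappa$.

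\section{Analytical Study of the Limits of Robustness}
We now show that convergence fails outside $[d_-,d_+]$, already for identical quadratic costs and a common constant step. Take $N=1$, $f_i(y)=\frac L2y^2$, $B^k=bI$ and $d_i^k=d>0$. Then \eqref{it} is linear. On an eigenvector of $\Lambda$ with eigenvalue $\ell$, it multiplies the coordinates of $(x,u)$ by
\[
A(\ell)=\begin{pmatrix}1-\ell-dL&-d\\-(L-b)\ell&1-\ell\end{pmatrix}.
\]
The characteristic polynomial of this matrix, in the variable $1+s$, is
\begin{equation}\label{chi}
\chi(s,\ell)=\det\big((1+s)I-A(\ell)\big)=(s+\ell)^2+dLs+db\ell .
\end{equation}

In each example below, the iteration on a suitable invariant subspace is described by a constant matrix. Its block from the $u$-coordinates to the $u$-coordinates has norm at most one. To prove divergence, it is enough to find an eigenvalue $\zeta$ of that matrix with $|\zeta|>1$. Indeed, a left eigenvector for $\zeta$ cannot have zero $x$-part, since $\zeta$ would then be an eigenvalue of the block. So $(x^k,u^k)$ is unbounded for some $x^0$ with $u^0=0$. Passing to the real or imaginary part, we may take $x^0$ real. Since $du^k=(W^k-dLI)x^k-x^{k+1}$, the sequence $\{x^k\}$ is unbounded as well.

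The first example is a long directed ring, a familiar source of instability in higher-order consensus \cite{tegling}.

\begin{lemma}\label{ring}
Let $W^k=(1-\theta)I+\theta P$, where $P$ is the cyclic shift on $n$ nodes. Then A2 holds with $m=1$. If $d<d_-$ and $n$ is large enough, $\{x^k\}$ is unbounded for some $x^0$.
\end{lemma}
\begin{proof}
The matrix $W^k$ is normal, and all its eigenvalues other than the simple eigenvalue $1$ have modulus less than one. This gives A2.

The matrix $\Lambda$ has the eigenvalue $\ell=\theta(1-\exp(2\pi\mathrm i/n))$, which tends to zero as $n\to\infty$. It satisfies $2\operatorname{Re}\ell=|\ell|^2/\theta$ and $\operatorname{Re}(\ell^2)=-|\ell|^2+O(|\ell|^4)$. The simple root $s=0$ of $\chi(\cdot,0)$ continues analytically to a root
\[
s=-r\ell-\frac{\rho^2}{dL}\ell^2+O(|\ell|^3)
\]
of $\chi(\cdot,\ell)$. Hence
\begin{equation}\label{growth}
|1+s|^2-1=\Big(\frac{2\rho^2}{dL}-\frac r\theta+r^2\Big)|\ell|^2+O(|\ell|^3).
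\end{equation}
By \eqref{consts}, the coefficient of $|\ell|^2$ equals $\frac{2\rho^2}L(\frac1d-\frac1{d_-})$, which is positive.
\end{proof}

The second example is undirected. It alternates between the two perfect matchings of a cycle.

\begin{lemma}\label{matching}
Let $n\ge4$ be even, index the nodes modulo $n$, and let $W^k=(1-\theta)I+\theta P^k$ with $(P^ka)_j=a_{(-1)^k-j}$. Then A2 holds with $m=2$. If $d>d_+$ and $n$ is large enough, $\{x^k\}$ is unbounded for some $x^0$.
\end{lemma}
\begin{proof}
We have $\|W^ka\|=\|a\|$ only if $P^ka=a$. A vector fixed by both reflections is constant, because their composition is a shift by two and each of them exchanges even and odd nodes. Since the sequence has period two, A2 follows.

Let $\alpha=2\pi/n$. The plane spanned by the vectors $(\cos j\alpha)_j$ and $(-1)^k(\sin j\alpha)_j$ is invariant under $\Lambda^k$. In this basis, $\Lambda^k$ has the matrix
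\[
\begin{pmatrix}\ell_1&-\beta\\-\beta&\ell_2\end{pmatrix},\qquad
\ell_1=\theta(1-\cos\alpha),\quad\ell_2=\theta(1+\cos\alpha),\quad\beta=\theta\sin\alpha ,
\]
and $\beta^2=\ell_1\ell_2$. Write $A(\ell)=I-U(R+\ell I)$, where
\[
U=\begin{pmatrix}1&0\\L-b&1\end{pmatrix},\qquad
R=d\begin{pmatrix}L&1\\-L(L-b)&-(L-b)\end{pmatrix}.
\]
The second basis vector changes sign at each iteration. So the four coordinates of $(x^k,u^k)$, grouped by basis vector, are multiplied at each step by the constant matrix
\[
G=\begin{pmatrix}A(\ell_1)&\beta U\\-\beta U&-A(\ell_2)\end{pmatrix}.
\]
Put $X=R+\ell_1I$ and $Y=2U^{-1}-R-\ell_2I$. Since $\det U=1$,
\[
\det(I-G)=\det\begin{pmatrix}X&-\beta I\\ \beta I&Y\end{pmatrix}=\det X\det Y+\beta^2\tr(XY)+\beta^4 .
\]
By \eqref{chi}, $\det X=\chi(0,\ell_1)=\ell_1(\ell_1+db)$ and $\det Y=\chi(-2,\ell_2)$. Moreover, $\tr R=db$, $\tr(R^2)=d^2b^2$ and $\tr(RU^{-1})=d(2b-L)$. As $n\to\infty$ we have $\ell_1\to0$ and $\ell_2\to2\theta$, and therefore
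\begin{align*}
\frac{\det(I-G)}{\ell_1}\ \longrightarrow\ {}&db\big[4(1-\theta)^2-2dL+2\theta db\big]+2\theta\big[2d(2b-L)-d^2b^2-2\theta db\big]\\
&=2dbL\,(d_+-d)<0 .
\end{align*}
For large $n$, the monic polynomial $\det(\zeta I-G)$ is thus negative at $\zeta=1$. It has a real root $\zeta>1$.
\end{proof}

Combining these examples with Theorem \ref{main} gives the announced characterization.

\begin{thm}\label{iff}
Fix $0<\mu\le L$, $\ \theta\in(0,1)$, $\ 0<b\le\min\{\mu,L/4\}$ and $0<\dm\le\dM$, and let $B^k=bI$. Consider all runs of \eqref{it}, with any $n$, $N$ and $x^0$, any costs and weights satisfying A1--A3 (for some $m$ and $\nu$), and any steps $d_i^k\in[\dm,\dM]$. The following are equivalent.
\begin{enumerate}
\item[(i)] In every run, $\{x^k\}$ converges R-linearly to $x^*$.
\item[(ii)] In every run, $\{x^k\}$ is bounded.
\item[(iii)] $\displaystyle\dm\ge\frac{2\theta(L-b)^2}{bL(L-\theta b)}\ $ and $\ \displaystyle\dM\le\frac2L-\frac{2\theta}b$.
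\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{main} shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, then (ii) fails by Lemma \ref{ring} with $d=\dm$ or by Lemma \ref{matching} with $d=\dM$.
\end{proof}

\begin{rmk}
Both the damping and the parameter $b>0$ are needed. If $\theta\ge b/L$, then $d_+\le0$ and no step size works on all networks. If $b=0$, expansion \eqref{growth} holds with $r=0$, so DIGing diverges on a long enough ring for every $\theta$ and every $d$.

Theorem \ref{iff} also qualifies the suggestion in \cite{mjk} to combine a tiny $\dm$ with $\dM$ of order $1/L$. A tiny $\dm$ is harmless when $\dM$ is adapted to the network, by Theorem \ref{small}. For safeguards meant to work on all networks, steps below $d_-$ can cause divergence.
\end{rmk}

\begin{rmk}
For $m=1$, $B^k=bI$ and $b\le L/2$, the bound on $\dM$ in Theorem \ref{small} is optimal up to a factor of $20$. Take two nodes and a symmetric matrix $W$ with eigenvalues $1$ and $-\nu$. Then $\chi(-2,1+\nu)\le(1-\nu)^2-dL$. Hence $A(1+\nu)$ has an eigenvalue below $-1$ whenever $d>(1-\nu)^2/L$.
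\end{rmk}

Since $d_-$ and $d_+$ do not depend on $m$, one may ask whether bounded intercommunication intervals are needed at all. For convergence without a rate, they are not. Call $\{i,j\}$ a link at time $t$ if $i\ne j$ and $w_{ij}^t+w_{ji}^t>0$.

\begin{thm}\label{unbounded}
Let A1 and A3 hold, let $B^k=bI$, and let $d_-<\dm\le\dM<d_+$. Suppose that the nonzero weights are bounded away from zero and that, for every $k$, the links at times $t\ge k$ form a connected graph. Then $x^k\to x^*$.
\end{thm}
\begin{proof}
By Lemma \ref{descent}, $\sum_tQ_t<\infty$. So $\xi_k=\sup_{t\ge k}\sqrt{Q_t}$ tends to zero. Fix $k$. For $t\ge k$, consider the connected components of the graph of all links at times $k,\dots,t-1$. Let $\Delta_t$ be the largest value of $\|p_i^k-p_j^k\|$ over pairs $i,j$ in the same component. Then $\Delta_k=0$.

From time $k$ to time $t$, each such component runs \eqref{it} in isolation, with costs $f_i+\ip{u_i^k}\cdot$ and with dual variables shifted by $-u_i^k$. This shift leaves $z_i$ and $p_i$ unchanged. By Lemma \ref{basic}(a), the Lyapunov function of the component is at most $K(\Delta_t+\xi_k)^2$ at time $k$. By Lemma \ref{descent}, it does not increase up to time $t$. The lower bound in Lemma \ref{basic}(a), at times $k$ and $t$, then gives
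\[
\|p_i^t-p_i^k\|\le K(\Delta_t+\xi_k)\qquad\text{for all }i .
\]
If $\{i,j\}$ is a link at time $t$, then $\|v_i^t-v_j^t\|^2\le K\E_t(v^t)$. By Lemma \ref{basic}(b), $\|p_i^t-p_j^t\|\le K\xi_k$. Adding these bounds along paths of length less than $n$, we get $\Delta_{t+1}\le K(\Delta_t+\xi_k)$, with $K$ independent of $k$ and $t$.

Now $\Delta_{t+1}=\Delta_t$ unless components merge. This happens at most $n-1$ times, and eventually a single component remains. Hence $\|Jp^k\|\le K\xi_k$, and Lemma \ref{basic}(a) gives $V_k\le K\xi_k^2\to0$.
\end{proof}

\section{Conclusions}
Under the assumptions of \cite{mjk}, the unified methods need no bound on the ratio of their step sizes. With strongly convex local costs and damped weights, they also need no knowledge of the size or the mixing time of the network. For unified DIGing, the safeguards that work on all networks are exactly those in $[d_-,d_+]$. Within this interval, non-quadratic costs, switching topologies and arbitrary variation of the steps cannot destroy R-linear convergence. Outside it, identical quadratic costs and a constant step already lead to divergence.

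The characterization is proved for $B^k=bI$ and $0<b\le\min\{\mu,L/4\}$. For unified Extra we have proved only a sufficient condition. The exact intervals for that method and for larger $b$ remain open, as does the best convergence factor inside the interval.

\end{document}
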